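# ZeroSim: Gradient Methods with Private Iterates Do Not Need Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods make private fine-tuning possible without backpropagation, and they are known to match private gradient descent when the loss has low effective rank. We show that privacy alone is enough. Consider any first-order method whose sequence of iterates is $(\varepsilon,\delta)$-differentially private, run for $T$ rounds on $n$ Lipschitz losses. After a random rotation and a gradient perturbation of any size $\eta>0$, the law of its iterates can be sampled, up to total variation $n\delta+\beta$, from $\mathrm{poly}(n,T,\varepsilon,1/\eta,\log(1/\beta))$ zeroth-order queries. This count does not depend on the dimension. The privacy mechanism is a black box, and no convexity or low-rank structure is assumed. It follows that private iterates and zeroth-order access are polynomially equivalent restrictions on noise-tolerant optimization. For DP-SGD with a smooth clipping rule, we give an exact simulation with optimal dependence on the noise level.

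## 1 Introduction

Fine-tuning a large language model on sensitive data calls for a differential privacy (DP) guarantee and for an optimizer that fits in memory. Malladi et al. [2] showed that forward passes suffice for fine-tuning. Zhang et al. [1] made this approach private for the problem

$$\min_{x\in\mathbb R^d}F_S(x):=\frac1n\sum_{i=1}^n f(x;\xi_i).$$

Their algorithm, DPZero, moves along a public random direction and privatizes one scalar per step. Suppose the Hessians of $F_S$ are dominated by a matrix of effective rank $r$. Then DPZero reaches squared gradient norm $\tilde{\mathcal O}(\sqrt{r\log(1/\delta)}/(n\varepsilon))$, the rate of private gradient descent (DP-GD).

This result concerns one algorithm under one structural assumption, and it leaves a coincidence unexplained. Privacy limits what an algorithm may reveal, whereas a zeroth-order oracle limits what it may observe. Yet the same assumption removes the dimension from both. A private first-order method sees all $nd$ gradient coordinates in every round, so one might expect it to do much better on other losses.

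We therefore ask: *can a private optimizer do anything with gradients that it cannot do with a dimension-independent number of forward passes?* For rotation-invariant problems and noise-tolerant methods with private iterates, the answer is no. Our contributions are as follows.

- We first treat DP-SGD with a smooth clipping rule. A step with batch size $B$ and noise multiplier $z$ can be sampled exactly from $\mathcal O(B+B^2/z^2)$ directional derivatives, for every differentiable loss. The quadratic term is necessary (Theorem 1 in Section 3).

- Our main result is ZeroSim, which simulates an arbitrary private mechanism for aggregating gradients (Theorem 2 in Section 4). The mechanism may be nonlinear, keep a state across rounds, and satisfy only approximate DP. The simulation uses the same $n$ samples, and its query count is free of $d$.

- We deduce that a rotation-invariant task, convex or not, has a dimension-free private solver if and only if it has a dimension-free zeroth-order solver (Theorem 3 in Section 5). The equivalence fails if only the final output is required to be private.

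### 1.1 Related Works

**Zeroth-order and private optimization.** Earlier dimension-independent rates rely on structure in the loss. This holds for zeroth-order methods [2, 7], for private first-order methods [4, 5, 6], and for their combination [1]. Akiyama [7] recently weakened the curvature assumption for non-private methods to a pointwise trace-norm bound. Tang et al. [3] studied private zeroth-order fine-tuning empirically. Whether the randomness of a zeroth-order estimator is itself private is examined in [8, 9].

**Simulating private mechanisms.** Closest to our work is Gopi, Lee and Liu [10]. For convex losses, they implement the regularized exponential mechanism with $\tilde{\mathcal O}(n^2)$ function values; see [11] for other geometries. Feldman and Talwar [12] compress local randomizers by rejection sampling. Random projections have been used for locally private mean estimation [13] and for estimating gradient norms in DP-SGD [14], where a backward pass is still needed. Theorem 1 builds on these ideas. We know of no earlier zeroth-order simulation of general central mechanisms. Our model is close to the private oracles of Menart and Nikolov [15]. Theorem 3 is in the spirit of the equivalence between local privacy and statistical queries [16].

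**Techniques.** We use a tracing argument in the style of [17, 18], and we reveal a random rotation gradually, as in oracle lower bounds [19]. Rejection sampling with a series estimate of the likelihood ratio appears in [10]. Rounding to a randomly shifted grid is taken from [20].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathrm{clip}_C(x)=x\min\{1,C/\|x\|\}$. The Gram matrix of a list of vectors is the matrix of their inner products. Total variation distance is abbreviated TV. All maps are measurable.

### 2.1 Differential Privacy

We use the interactive form of differential privacy [21].

**Definition 2.1.** An *aggregator* in dimension $D$ is a randomized procedure with memory. In each round $t\le T$ it receives inputs $v_{t,1},\dots,v_{t,n}\in\mathbb R^D$ and releases an output $y_t\in\mathbb R^D$. *Respondent* $i$ supplies $v_{t,i}$ as a function of $y_1,\dots,y_{t-1}$. The aggregator is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal E)\le e^\varepsilon\mathbb P'(\mathcal E)+\delta$ for every set $\mathcal E$ of output sequences, whenever the two runs differ in one respondent.

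A *first-order method with private iterates* consists of a private aggregator and a public rule that computes $x_t$ from the earlier outputs. Respondent $i$ answers $\nabla f(x_t;\xi_i)$. This covers DP-SGD [22], DP-Adam, correlated noise, variance reduction, and private robust mean estimators. Subsampling and clipping take place inside the aggregator.

The *rotated version* of an aggregator $\mathcal M$ draws one uniformly random orthogonal matrix $R$, applies $R^\top$ to all inputs of $\mathcal M$, and applies $R$ to all its outputs. It has the same privacy parameters. If $\mathcal M$ commutes with rotations in law, as the Gaussian mechanism does, then rotating it changes nothing.

**Lemma 2.2** ([23, Theorem 4.3]). *Let $\varepsilon\le1$. Answering $Q$ adaptive queries of sensitivity $\Delta$ with Gaussian noise of standard deviation $2\Delta\sqrt{2Q\log(e+\varepsilon/\delta)}/\varepsilon$ is $(\varepsilon,\delta)$-DP.*

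### 2.2 Zeroth-Order Optimization

A *probe* returns the scalar $\langle\nabla f(x;\xi_i),u\rangle$ for chosen $x$, $u$ and $i$. It is *$\tau$-accurate* if its error is at most $\tau$. The error may depend on the history of queries. Forward-mode differentiation gives exact probes. For an $\ell$-smooth loss,

$$\Big|\frac{f(x+\lambda u;\xi)-f(x-\lambda u;\xi)}{2\lambda}-\langle\nabla f(x;\xi),u\rangle\Big|\le\frac{\ell\lambda}{2}\|u\|^2 .$$

Thus two function values give a $\tau$-accurate probe once $\lambda$ is small enough.

## 3 DP-SGD Can Be Run Exactly without Gradients

For $C>0$ and an integer $k\ge1$, define

$$\mathrm{clip}_{C,k}(g)=C\,\theta_k(g)\frac{g}{\|g\|},\qquad \theta_k(g)=\mathbb E\min\Big\{1,\frac{\sqrt{\pi/2}}{Ck}\sum_{l=1}^k|\langle g,u_l\rangle|\Big\},$$

where the $u_l\sim\mathcal N(0,I_d)$ are independent and $\mathrm{clip}_{C,k}(0)=0$. Setting $\theta_0=1$ gives per-sample normalization.

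The clipped vector has norm at most $C$, so the usual privacy accounting applies. It is within $C/\sqrt k$ of $\mathrm{clip}_C(g)$, and within $Ce^{-k/\pi}$ of $g$ when $\|g\|\le C/2$. For $a\in[0,1]$, a coin with heads probability $a\theta_k(g)$ can be tossed with $k$ probes.

Let $\phi$ be the standard normal density, and let $p_j=\int_0^\infty\phi(x)x^j/j!\,dx$.

> **Algorithm 1: Exact noisy gradient**
>
> **Input:** exact probes of $g$, and a number $a\in[0,1]$.
>
> 1. Draw $j\ge0$ with probability proportional to $p_j$. Toss $j$ coins with heads probability $a\theta_k(g)$.
> 2. With probability $1/2$, set $s=1$ and accept if all coins show heads. Otherwise, draw $Z\sim\mathcal N(0,1)$, set $s=-|Z|/\sqrt{1+Z^2}$, and accept with probability $|s|^{j+1}$ if all coins show tails. If not accepted, return to line 1.
> 3. Draw $u_1,\dots,u_{j+2}\sim\mathcal N(0,I_d)$ and probe $h_l=\langle g,u_l\rangle$.
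> 4. From $h$ and $s$, compute a unit vector $c\in\mathbb R^{j+2}$ with $\langle c,h\rangle=s\,(h_1^2+\dots+h_{j+1}^2)^{1/2}$.
>
> **Output:** $\sum_lc_lu_l$.

**Theorem 1.** *Algorithm 1 outputs an exact sample of $\mathcal N\big((a/C)\,\mathrm{clip}_{C,k}(g),I_d\big)$. Consequently, for any gradients $g_1,\dots,g_B$ and any $z>0$, the vector*

$$\sum_{i=1}^B\mathrm{clip}_{C,k}(g_i)+\mathcal N(0,z^2C^2I_d)\tag{1}$$

*can be sampled exactly with at most $(4k+6)(B+B^2/z^2)$ probes in expectation.*

*Conversely, suppose $8\le B/z\le\sqrt d$. If a procedure makes at most $Q$ probes and samples (1) within TV $1/4$ for all gradients, then $Q\ge B^2/(288z^2)-1$.*

The proof is in Appendix B.

**Remark 3.1.** Any method that post-processes the vectors (1), with Adam for example, keeps both its law and its privacy guarantee. The directions can be regenerated from random seeds, as in [2].

**Remark 3.2.** Take full batches, constant $\varepsilon\le1$, and the noise of Lemma 2.2. Then $T$ steps cost $\mathcal O(k(nT+n^2))$ probes. For $L$-Lipschitz losses, $C=2L$ and $k=\mathcal O(\log(nT))$ put the run within TV $1/n$ of unclipped DP-GD. Under the effective-rank assumption of [1], DP-GD needs $T=\mathcal O(1+n/\sqrt r)$ steps. Its rate is thus attained with $\tilde{\mathcal O}(n^2)$ probes, against $\mathcal O(n^2\sqrt r)$ for DPZero.

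## 4 ZeroSim: Dimension-Independent Simulation of Any Private Aggregator

Algorithm 1 depends on the Gaussian density. For a general aggregator we have only the definition of privacy to work with. We first specify what is simulated.

**Definition 4.1 (Reference run).** Let $\mathcal M$ be an aggregator in dimension $D=d+p$. For $y\in\mathbb R^D$, call the first $d$ coordinates its *head* $\bar y$ and the other $p$ its *pad*. The *reference run at noise level $\eta$* executes the rotated version of $\mathcal M$ on

$$v_{t,i}=(g_{t,i},\ \sigma\nu_{t,i}),\qquad g_{t,i}=\nabla f(x_t;\xi_i),\qquad \sigma=\eta/\sqrt p .$$

Here the $\nu_{t,i}\sim\mathcal N(0,I_p)$ are independent, and $x_t$ is any public function of $\bar y_1,\dots,\bar y_{t-1}$.

In other words, the model gets $p$ unused parameters, and each gradient receives independent noise of mean square $\eta^2$. The simulation rests on two ideas.

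**Private outputs fit in a random subspace.** If a new output direction were strongly correlated with the inputs, one could trace it to the noise of some respondent. We show that its projection on the span of the inputs therefore has squared length $\tilde{\mathcal O}(n^2T^2/(\eta^2D))$. A random $q$-dimensional subspace contains a unit vector with any prescribed projection of squared length $\mathcal O(q/D)$. So $q$ can be chosen independently of $D$.

The next procedure uses this fact. It runs $\mathcal M$ on artificial *copies* of the inputs and translates each answer into a random subspace.

> **Procedure Replay, round $t$**
>
> 1. For $i=1,\dots,n$, draw a copy $\tilde v_{t,i}\in\mathbb R^D$. It is uniform subject to the copies having the same Gram matrix as the inputs and outputs so far.
> 2. Give these copies to $\mathcal M$. Its answer $\tilde y_t$ is the copy of $y_t$. Write $\tilde y_t=\sum_{s<t}b_s\tilde y_s+b_t\tilde w_t$, where $b_t\ge0$ and $\tilde w_t$ is a unit vector orthogonal to the earlier $\tilde y_s$.
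> 3. Let $Y_t=\mathrm{span}(y_1,\dots,y_{t-1})$. Draw *test vectors* $u_{t,1},\dots,u_{t,q}\sim\mathcal N(0,I_D)$, and let $H_t$ be the projection of their span on $Y_t^\perp$.
> 4. Draw $w_t$ uniformly from $\Sigma_t\cap H_t$, where
> $$\Sigma_t=\{w\in Y_t^\perp:\ \|w\|=1,\ \langle w,v_{s,i}\rangle=\langle\tilde w_t,\tilde v_{s,i}\rangle\text{ for all }s\le t\text{ and all }i\}.$$
> If $b_t=0$, set $w_t=0$ instead. Output $y_t=\sum_{s<t}b_sy_s+b_tw_t$.

Round $t$ needs only the Gram matrix of the earlier outputs, the inputs so far, and the current test vectors. It expresses $y_t$ as a linear combination of earlier outputs and current test vectors. The same combination of heads gives $\bar y_t$. Replay *fails* if $\Sigma_t\cap H_t$ is empty, or if the matrix supplied in place of this Gram matrix is not positive semidefinite. After a failure, the remaining outputs are zero.

**Pads hide estimation error.** Probes only approximate the inner products between gradients, and $\mathcal M$ may be discontinuous in these inner products. To handle this, list the $N=T(n+q)$ vectors $v_{t,i}/\sigma$ and $u_{t,l}$ in order of appearance. Their Gram matrix is

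$$G=A+W,$$

where $A$ comes from the heads and $W$ from the pads. The pads are independent standard Gaussians, so $W$ has a smooth Wishart density. Replacing $A$ by an estimate $\hat A$ changes the density of $G$ by an explicit factor, which rejection sampling removes.

We compute an entry of $\hat A$ when the later of its two vectors appears:

- For two test vectors, compute the inner product of their heads.
- For an input with head $g$ and a test vector $u$, probe $g$ along $\bar u$ and divide by $\sigma$.
- For two inputs, probe both gradients along each of $J$ fresh standard Gaussian directions, average the $J$ products, and divide by $\sigma^2$.

> **Algorithm 2: ZeroSim**
>
> Make at most $K$ trials as follows, and output zeros if none is accepted.
>
> 1. Draw $W$. Run Replay with $\hat A+W$ in place of $G$, obtaining $\bar y_1,\dots,\bar y_T$.
> 2. Reject unless $W\succeq(p/4)I$.
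> 3. Form $N\times N$ matrices $X_1,\dots,X_{50N+K}$. If $j$ and $k$ both index inputs, entry $(j,k)$ is $\mathrm{clip}_{2\gamma}(\hat A_{jk}-\hat A'_{jk})$, with a fresh estimate $\hat A'_{jk}$ for every entry of every matrix. All other entries are zero.
> 4. With probability $\Psi/2$, accept and output $\bar y_1,\dots,\bar y_T$, where
> $$\Psi=\prod_{l=1}^{50N}\det(I+W^{-1}X_l)\cdot\sum_{k=0}^{K}\frac1{k!}\prod_{l=1}^k\Big(-\frac12\mathrm{tr}\,X_{50N+l}\Big).$$

**Theorem 2.** *Let $\varepsilon>0$, $\delta\in[0,1)$ and $\eta,\beta\in(0,1)$. With $m=nT$, $\beta_0=\beta/12$ and an absolute constant $c_1$, choose*

$$\Lambda^2=4\varepsilon+4\log\frac{2mT}{\beta_0},\qquad q=\Big\lceil\frac{100m^2\Lambda^2}{\eta^2}\Big\rceil,\qquad p=101N+1,\qquad\gamma=\frac1{12N^3},$$

$$J=\Big\lceil\frac{c_1}{\gamma^2\sigma^4}\log\frac{4N^2}{\beta_0}\Big\rceil,\qquad K=\Big\lceil\log_2\frac2{\beta_0}\Big\rceil,\qquad\tau=\frac{\beta_0\gamma\sigma^2}{12N^2}.$$

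*Take any $d$, any $(\varepsilon,\delta)$-DP aggregator in dimension $d+p$, and any differentiable $1$-Lipschitz losses. With $\tau$-accurate probes, the output of Algorithm 2 is within TV $n\delta+\beta$ of $(\bar y_1,\dots,\bar y_T)$ in the reference run. In particular, on such losses Algorithm 2 is*

$$\big(\varepsilon,\ \delta+(1+e^\varepsilon)(n\delta+\beta)\big)\text{-DP}.$$

*The total number of probes is at most $K\big(mN+2(50N+K+1)m^2J\big)$. This is polynomial in $n,T,\varepsilon,1/\eta,\log(1/\beta)$ and independent of $d$.*

The proof is in Appendix C. Table 1 compares the theorem with earlier results.

| | Losses | What is reproduced | Queries |
|---|---|---|---|
| DPZero [1] | low effective rank | rate of DP-GD, up to logarithms | $\mathcal O(n^2\sqrt r)$ |
| Gopi et al. [10] | convex, Lipschitz | one exponential mechanism | $\tilde{\mathcal O}(n^2)$ |
| Theorem 1 | differentiable | exact law of smoothly clipped DP-GD | $\mathcal O(nT+n^2)$ |
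| Theorem 2 | differentiable, Lipschitz | reference run of any private aggregator | $\mathrm{poly}(n,T)$ |

*Table 1: Private optimization from zeroth-order queries, for constant $\varepsilon$, $k$, $\eta$ and $\beta$.*

**Remark 4.2.** The polynomial in Theorem 2 has a large degree, which we have not optimized. The theorem is a statement about oracle access and makes no claim about memory. The privacy parameter $\delta$ grows by a factor of order $n$. This affects only logarithms when the original guarantee depends on $\log(1/\delta)$.

**Remark 4.3.** Only the aggregator is rotated. The public rule for $x_t$ is arbitrary and may treat coordinates differently.

**Remark 4.4.** The proof shows that, with probability at least $1-n\delta-\beta$, all outputs can be placed in the span of $Tq=\tilde{\mathcal O}(n^2T^3/\eta^2)$ independent Gaussian vectors, for constant $\varepsilon$. So any set of solutions that these outputs reach is also met by a random subspace of that dimension. This is the quantity measured in [24], and the conclusion needs no convexity.

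## 5 Privacy and Zeroth-Order Access Are Equivalent Restrictions

A *task* is a class of differentiable $\frac12$-Lipschitz objectives $F$, in all dimensions, each with a set $\mathrm{Sol}(F)$ of accepted points. It is *invariant* if, for every $F$ in the class and every matrix $P$ with orthonormal rows, $F\circ P$ is in the class and $P\,\mathrm{Sol}(F\circ P)\subseteq\mathrm{Sol}(F)$. Examples are finding approximate minimizers or stationary points under convexity, the PL inequality, low effective rank, or the restricted Lipschitz condition of [5].

**Definition 5.1.** Both kinds of solver below must work in every dimension with the same parameters.

- A *private solver* with parameters $(n,T,\eta)$ is an $(\varepsilon,\delta)$-DP aggregator, used with $x_1=0$ and $x_{t+1}=y_t$. It has success probability $\pi$ if $y_T\in\mathrm{Sol}(F_S)$ with probability at least $\pi$. This must hold for all differentiable $1$-Lipschitz losses whose average is in the class, and all respondents whose answers are within $\eta$ of the true gradients.
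- A *zeroth-order solver* with parameters $(Q,\tau)$ repeatedly names a list of points. It then receives a fresh $u\sim\mathcal N(0,I_d)$ and $\tau$-accurate probes of $F$ along $u$ at those points. It uses at most $Q$ probes and need not be private. Its success probability is the worst case over $F$ and the probe errors.

**Theorem 3.** *Fix an invariant task and $\eta,\beta\in(0,1)$.*

*(a) A private solver with success probability $\pi$ yields an algorithm on the same $n$ samples that has the privacy and probe count of Theorem 2, at noise level $\eta/2$. It succeeds with probability at least $\pi-n\delta-2\beta$.*

*(b) The private solver also yields a zeroth-order solver with $Q,1/\tau\le\mathrm{poly}(n,T,\varepsilon,1/\eta,1/\beta)$ and success probability at least $\pi-n\delta-3\beta$.*

*(c) Conversely, let $\varepsilon,\tau\le1$ and $\delta>0$. A zeroth-order solver with parameters $(Q,\tau)$ and success probability $\pi$ yields a private solver with success probability at least $\pi-\beta$ and*

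$$n=\tilde{\mathcal O}\Big(\frac{\sqrt{Q\log(e+\varepsilon/\delta)}}{\tau\varepsilon}\Big),\qquad T=Q+1,\qquad\eta=\tilde\Omega(\tau).$$

*The hidden logarithms do not involve $d$.*

Part (c) is the mechanism of DPZero. Parts (a) and (b) are new. Together they explain the coincidence in Section 1: every invariant assumption that removes the dimension from one kind of solver removes it from the other, and from their combination.

Two of our hypotheses cannot be dropped.

**Proposition 5.2.**

*(i) The gradient noise is needed. For $\delta>0$ there is a rotation-equivariant $(\varepsilon,\delta)$-DP aggregator, with $T=1$ and $n$ independent of $d$, whose output on unperturbed gradients takes $\Omega(d)$ probes to sample within TV $1/4$.*

*(ii) Privacy of the iterates is needed. Some invariant task is solved with probability $0.95$ by two rounds of gradient queries and a $(3,0)$-DP final output, while success probability $2/3$ takes $\Omega(d)$ probes.*

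Both results are proved in Appendix D.

## 6 Conclusion

Once the iterates of an optimizer are private, a dimension-independent number of forward passes can replace its gradients, up to a rotation and a small perturbation. Low effective rank remains relevant to whether private training reaches a good model. It is not needed to dispense with backpropagation.

Several questions remain. The query count for general aggregators could perhaps be brought close to the quadratic bound of Theorem 1, and the factor $n$ lost in $\delta$ might be avoidable. We have not tested Algorithm 1 on language models.

## A Technical Lemmas

**Lemma A.1** (Standard facts [25, 26, 27]).

*(i) For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-t,\ \sqrt a+\sqrt b+t]$ with probability at least $1-2e^{-t^2/2}$.*

*(ii) If $w$ is uniform on the unit sphere of $\mathbb R^k$ and $\|e\|=1$, then $\mathbb P(|\langle w,e\rangle|>t)\le2e^{-kt^2/2}$.*

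*(iii) The Gram matrix of $N\le p$ independent standard Gaussians in $\mathbb R^p$ has density $\mathrm{wis}(W)\propto\det(W)^{(p-N-1)/2}e^{-\mathrm{tr}W/2}$ on the positive definite matrices.*

*(iv) Let $\|g\|,\|g'\|\le1$ and $u\sim\mathcal N(0,I)$. The average of $J$ independent copies of $\langle g,u\rangle\langle g',u\rangle$ deviates from its mean $\langle g,g'\rangle$ by more than $t$ with probability at most $2e^{-cJ\min\{t,t^2\}}$, for an absolute constant $c>0$.*

**Lemma A.2.** *Let $R$ be a uniformly random orthogonal matrix. Suppose a procedure with independent coins adaptively applies $R$ or $R^\top$ to vectors, producing pairs $v_j=R\tilde v_j$. Given the past and the next argument $\tilde v$, the vector $R\tilde v$ is uniform on*

$$\{v:\ \|v\|=\|\tilde v\|,\ \langle v,v_j\rangle=\langle\tilde v,\tilde v_j\rangle\text{ for all earlier }j\}.$$

*The symmetric statement holds for $R^\top$.*

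*Proof.* The arguments depend on $R$ only through the earlier pairs. So, by induction, $R$ is conditionally uniform on the orthogonal matrices consistent with those pairs. This law is invariant under left multiplication by the orthogonal maps that fix every $v_j$. These maps act transitively on the displayed set. ∎

**Lemma A.3.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. Suppose an algorithm adaptively chooses $Q$ vectors and learns their inner products with $\theta$. Then the projection of $\theta$ on their span has expected squared norm at most $Q/d$.*

*Proof.* Orthonormalizing the vectors loses no information, so assume they are orthonormal vectors $a_j$. Write $\theta=Re_1$. By Lemma A.2, the vectors $R^\top a_j$ form a uniformly random orthonormal system. Hence $\mathbb E\langle\theta,a_j\rangle^2=\mathbb E\langle e_1,R^\top a_j\rangle^2=1/d$. ∎

## B Detailed Proof and Analysis of Algorithm 1

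**The clipping rule.** Write $\theta_k(g)=\mathbb E\min\{1,\kappa Y\}$ with $\kappa=\|g\|/C$. Here $Y\ge0$ has mean $1$ and variance $(\pi/2-1)/k$. The gap $\min\{1,\kappa\}-\theta_k(g)$ equals $\mathbb E(1-\kappa Y)_+$ for $\kappa\ge1$ and $\mathbb E(\kappa Y-1)_+$ for $\kappa\le1$. Both are at most $\mathbb E|Y-1|\le1/\sqrt k$. Gaussian concentration gives $\mathbb P(Y>1+t)\le e^{-kt^2/\pi}$. So for $\kappa\le1/2$ the gap is at most $\frac12\mathbb E(Y-2)_+\le e^{-k/\pi}$.

**Exactness.** If $g=0$, then $c$ is independent of the $u_l$, and the output is standard Gaussian.

Otherwise let $e=g/\|g\|$ and $\vartheta=a\theta_k(g)$. The vector $c$ exists because $j+2\ge2$ and $|s|\le1$. The components of the $u_l$ orthogonal to $e$ are independent of $(j,s,h)$. Since $\|c\|=1$, the output is $xe$ plus an independent standard Gaussian in $e^\perp$.

Given $(j,s)$, the variable $x$ is $s$ times a $\chi_{j+1}$ variable, and $\chi_{j+1}$ has density $\phi(x)x^j/(j!\,p_j)$ on $x>0$. Let $P=\sum_jp_j$. In one pass through lines 1 and 2, the density of accepting and then producing $x>0$ is

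$$\frac1{2P}\sum_j\vartheta^j\phi(x)\frac{x^j}{j!}=\frac{\phi(x)e^{\vartheta x}}{2P}.$$

For $x<0$, note that $s^{-2}=1+Z^{-2}$. The classical identity $\mathbb Ee^{-x^2/(2Z^2)}=e^{-|x|}$ gives $\mathbb E\phi(x/s)=\phi(x)e^{-|x|}$. The acceptance factor $|s|^{j+1}$ cancels the factor from rescaling, so the density is

$$\frac1{2P}\sum_j(1-\vartheta)^j\frac{|x|^j}{j!}\,\mathbb E\phi(x/s)=\frac{\phi(x)e^{\vartheta x}}{2P}.$$

Thus $x\sim\mathcal N(\vartheta,1)$, as claimed.

**Number of probes.** Each pass accepts with probability at least $1/(2P)$. Also $\sum_jjp_j=\int_0^\infty xe^x\phi(x)\,dx<2$. By Wald's identity, the expected sum of $j$ over all passes is less than $4$. The expected number of probes is therefore at most $4k+6$.

To sample (1), let $M=\lceil B/z^2\rceil$ and $a=\sqrt{B/M}/z\le1$. Call Algorithm 1 $M$ times for each $g_i$, add the $BM$ outputs, and multiply by $zC/\sqrt{BM}$. The result is Gaussian with the required mean and covariance, and $BM\le B+B^2/z^2$.

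**Lower bound.** Let all $g_i$ be the same large multiple of a uniformly random unit vector $\theta$. Then (1) is proportional to $y=\mu\theta+\mathcal N(0,I_d)$ with $B/(2z)\le\mu\le B/z$. With probability at least $3/4$, we have $\langle y,\theta\rangle\ge\mu/2$ and $\|y\|\le3\sqrt d$.

The procedure's output therefore has squared cosine at least $\mu^2/(36d)$ with $\theta$, with probability at least $1/2$. Counting the output as one more vector in Lemma A.3 gives $Q+1\ge\mu^2/72\ge B^2/(288z^2)$. ∎

## C Detailed Proof and Analysis of ZeroSim (Algorithm 2)

We prove Theorem 2 in a slightly more general form, which Appendix D uses. The $g_{t,i}$ may be any vectors of norm at most $1$ determined by $\bar y_1,\dots,\bar y_{t-1}$ and by independent auxiliary coins. These coins are redrawn in each trial.

Steps 1–3 study Replay with the exact matrix $G$. Let $V_t$ be the span of $Y_t$ and all inputs up to round $t$.

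**Step 1: Replay reproduces the reference run.** Define *completed Replay* by drawing $w_t$ uniformly from $\Sigma_t$ whenever $\Sigma_t\cap H_t$ is empty.

Condition on the $\nu_{s,i}$ and on everything before line 3 of round $t$. The orthogonal maps that fix $V_t$ pointwise preserve $\Sigma_t$ and the law of $H_t$. Hence they preserve the law of $w_t$. They act transitively on $\Sigma_t$, because all its elements have the same norm and the same projection on $V_t$. So $w_t$ is uniform on $\Sigma_t$.

It follows that $y_t$ is uniform among the vectors with the norm and inner products prescribed by $\tilde y_t$. By Lemma A.2, this is its conditional law in the reference run, with copies $\tilde v=R^\top v$. The same lemma matches line 1. Thus completed Replay and the reference run give the same joint law to the outputs, the $\nu_{t,i}$ and the auxiliary coins.

**Step 2: Privacy bounds the correlation with each input.** Work in the reference run. Here $w_t$ is the normalized component of $y_t$ orthogonal to $Y_t$, or zero if that component vanishes.

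For an input index $j=(s,i)$ with $s\le t$, consider the component of $v_j$ orthogonal to $Y_t$ and to all other inputs up to round $t$. Write it as $\rho_{t,j}e_{t,j}$ with $\rho_{t,j}\ge0$ and $\|e_{t,j}\|=1$, taking $e_{t,j}=0$ if it vanishes. We claim that

$$\mathbb P\big(|\langle w_t,e_{t,j}\rangle|>\Lambda/\sqrt D\text{ for some }t,j\big)\le n\delta+\beta_0.\tag{2}$$

Condition on the $\nu_{t,i}$ and the auxiliary coins, so that the respondents are deterministic. Then $w_t$ and $e_{t,j}$ are fixed functions of the output sequence. Let $\mathcal E_i$ be the set of output sequences for which the inequality inside (2) holds for some $t$ and some $j=(s,i)$.

Now replace respondent $i$ by one who always answers zero, and keep the set $\mathcal E_i$ unchanged. In the new run, let $V'_t$ be the span of $Y_t$ and the other respondents' inputs up to round $t$. It has dimension at most $m\le D/2$.

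By Lemma A.2, given the past, the component of $w_t$ orthogonal to $V'_t$ is spherically symmetric there, and its norm is at most $1$. The vector $e_{t,(s,i)}$ is determined by $y_1,\dots,y_{t-1}$ and is orthogonal to $V_t'$. By Lemma A.1(ii), the probability of $\mathcal E_i$ in the new run is at most

$$2T^2e^{-\Lambda^2/4}=e^{-\varepsilon}\beta_0/n.$$

By privacy, its probability in the original run is at most $\beta_0/n+\delta$. Summing over $i$ proves (2).

**Step 3: Replay rarely fails.** Work in completed Replay. Since $\sqrt N\le0.1\sqrt p$, Lemma A.1(i) with deviation $0.19\sqrt p$ gives

$$(p/2)I\preceq W\preceq2pI\tag{3}$$

except with probability $2e^{-N}\le\beta_0$.

Let $E_t=V_t\cap Y_t^\perp$, so that $\dim E_t\le m\le q/100$. Let $\Pi_t$ be the projection on $E_t$. Let $U_t$ be the matrix whose columns are the test vectors of round $t$, projected on $Y_t^\perp$. Apply Lemma A.1(i) with deviation $0.15\sqrt q$. Except with probability $4Te^{-q/100}\le\beta_0$, in every round

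$$\|U_t\|\le3\sqrt D,\qquad\text{and all }\dim E_t\text{ singular values of }\Pi_tU_t\text{ are at least }\tfrac34\sqrt q.\tag{4}$$

Assume (3), (4) and the complement of the event in (2). Suppose no intersection was empty before round $t$, and that $b_t>0$.

Then $Y_t$ lies in the span of the test vectors. So $\rho_{t,j}$ is at least $\sigma$ times the distance from $\nu_j$ to the span of all other pads. By (3),

$$\rho_{t,j}\ge\sigma\sqrt{p/2}=\eta/\sqrt2,\qquad\|v_j\|^2\le1+2\eta^2\le3.$$

Write $\Pi_tw_t=\sum_jc_j\Pi_tv_j$. Taking the inner product with $e_{t,j}$ gives $\langle w_t,e_{t,j}\rangle=c_j\rho_{t,j}$. Hence

$$\|\Pi_tw_t\|\le m\cdot\frac{\sqrt2\,\Lambda}{\eta\sqrt D}\cdot\sqrt3\le\frac14\sqrt{\frac qD}.$$

By (4), there is a vector $a\in\mathbb R^q$ with $\Pi_tU_ta=\Pi_tw_t$ and $\|a\|\le1/(3\sqrt D)$. Then $\|U_ta\|\le1$.

Almost surely $\dim H_t=q>\dim E_t$, so $H_t$ contains a nonzero vector orthogonal to $E_t$. Adding a suitable multiple of it to $U_ta$ gives a unit vector in $\Sigma_t\cap H_t$. So the intersection is nonempty in round $t$ too.

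Therefore exact Replay agrees with completed Replay except with probability $n\delta+3\beta_0$. By Step 1, it is within that TV distance of the reference run.

**Step 4: Accuracy of the estimates.** Let $\zeta=\beta_0\gamma/(2N^2)$, so that $\tau=\zeta\sigma^2/6$. Entries of $\hat A$ that involve a test vector have error at most $\tau/\sigma\le\zeta$. For two inputs, we claim that, conditionally on the past,

$$|\mathbb E\hat A_{jk}-A_{jk}|\le\zeta,\qquad\mathbb E\big(|\hat A_{jk}-A_{jk}|-\gamma/2\big)_+\le\zeta.\tag{5}$$

With exact probes the first quantity is zero. Integrating the tail in Lemma A.1(iv) bounds the second by $\gamma e^{-cJ\gamma^2\sigma^4/4}$, which is at most $\zeta/2$ for $c_1=4/c$.

Inexact probes change each product by at most $\tau|\langle g,u\rangle|+\tau|\langle g',u\rangle|+\tau^2$, whose mean is at most $3\tau$. This adds at most $3\tau/\sigma^2=\zeta/2$ to both quantities, proving (5).

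Put $\Delta=\hat A-A$. By Markov's inequality and a union bound, $\max_{j,k}|\Delta_{jk}|\le\gamma$ except with probability $\beta_0$.

**Step 5: The likelihood ratio.** Let $\omega$ collect all the randomness in line 1 of a trial other than $W$. It comprises the heads of the test vectors, the estimation directions, and all coins, including those of $\mathcal M$ and of the probe errors. By *row $k$* of a symmetric matrix we mean its entries $(k,j)$ with $j\le k$.

The gradients of round $t$ depend only on $\omega$ and on the outputs of earlier rounds. So row $k$ of $A$ and row $k$ of $\hat A$ are functions of $\omega$ and of the earlier rows of the matrix supplied to Replay. In this step, $G$ denotes that supplied matrix.

Let $\mathsf P$ be the law of $(\omega,G)$ when $G=A+W$. This is exact Replay, with the estimates computed but unused. Let $\mathsf Q$ be the law when $G=\hat A+W$, as in Algorithm 2.

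In both cases, the map $W\mapsto G$ shifts each row by a function of the earlier rows. By Fubini's theorem it is a bijection that preserves Lebesgue measure. The conditional densities of $G$ given $\omega$ are thus $\mathrm{wis}(G-A)$ under $\mathsf P$ and $\mathrm{wis}(G-\hat A)$ under $\mathsf Q$.

Let $\mathcal G$ be the event that $G-\hat A\succeq(p/4)I$ and $\max_{j,k}|\Delta_{jk}|\le\gamma$. The second condition implies $\|\Delta\|\le1$. By (3) and Step 4, $\mathcal G$ has probability at least $1-2\beta_0$ under both laws.

Recall that $(p-N-1)/2=50N$. On $\mathcal G$, with $W=G-\hat A$, Lemma A.1(iii) gives

$$\frac{d\mathsf P}{d\mathsf Q}=\frac{\mathrm{wis}(W+\Delta)}{\mathrm{wis}(W)}=\det(I+W^{-1}\Delta)^{50N}e^{-\mathrm{tr}\Delta/2}.\tag{6}$$

**Step 6: The acceptance test.** Regard $\Psi$ as a polynomial in the entries of the $X_l$. It has constant term $1$ and is affine in each entry. If $W\succeq(p/4)I$, the entries of $W^{-1}$ are at most $4/p$ in absolute value.

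Bound the expansion of each determinant by the product of its row sums. This shows that the absolute values of the degree-$k$ coefficients of $\Psi$ sum to at most the coefficient of $x^k$ in

$$(1+4N^2x/p)^{50N^2}e^{Nx/2},$$

which is at most $(3N^3)^k/k!$. Since $3N^3\cdot2\gamma=1/2$, two bounds hold on the cube where all entries lie in $[-2\gamma,2\gamma]$:

- $|\Psi-1|\le e^{1/2}-1<1$, so $\Psi/2$ is a valid probability.
- The suprema of the absolute partial derivatives of $\Psi$ sum to at most $3N^3e^{1/2}\le5N^3$.

Fix a proposal in $\mathcal G$. By Step 4, each entry of each $X_l$ has conditional mean, given the earlier entries, within $2\zeta$ of the corresponding entry of $\Delta$. Replace the entries by those of $\Delta$ one at a time, from last to first. Because $\Psi$ is affine in each, its expectation changes in total by at most $10N^3\zeta\le\beta_0$.

The result is (6) with the exponential truncated at degree $K$. Since $|\mathrm{tr}\Delta|\le1/12$, truncation costs at most $2\cdot2^{-K}\le\beta_0$. Thus $|\mathbb E\Psi-d\mathsf P/d\mathsf Q|\le2\beta_0$ on $\mathcal G$.

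Let $\mu$ be the sub-probability law of accepted proposals. Then

$$\|2\mu-\mathsf P\|_1\le2\beta_0+2\mathsf Q(\mathcal G^c)+\mathsf P(\mathcal G^c)\le8\beta_0.$$

So, conditionally on earlier trials, each trial is within TV $4\beta_0$ of an ideal trial. An ideal trial returns a sample of $\mathsf P$ with probability $1/2$ and otherwise rejects.

Couple the trials one by one. The ideal process uses at most two trials in expectation, and it rejects all $K$ with probability at most $\beta_0$. Hence Algorithm 2 is within TV $9\beta_0$ of exact Replay. With Step 3, the total distance is at most $n\delta+12\beta_0=n\delta+\beta$.

**Privacy guarantee.** Given the $\nu_{t,i}$, changing one sample changes one respondent. So the reference run is $(\varepsilon,\delta)$-DP. Applying the TV bound to both neighboring datasets gives the stated parameters.

**Number of probes.** A trial uses at most $mN$ probes along test vectors. It also makes at most $(50N+K+1)m^2$ estimates, each with $2J$ probes. ∎

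## D Proofs for Section 5

**Proof of Theorem 3(a).** Take the private solver in dimension $d+p$ and its reference run at noise level $\eta/2$, with $x_{t+1}=\bar y_t$. Condition on $R$ and the $\nu_{t,i}$, and let $P$ consist of the first $d$ rows of $R$.

The solver then faces the losses $f(P\,\cdot\,;\xi_i)$, whose average $F_S\circ P$ is in the class. By (3), except with probability $\beta$, all its gradient errors have norm at most $\eta/\sqrt2$. By invariance, $\bar y_T\in\mathrm{Sol}(F_S)$ with probability at least $\pi-\beta$. Theorem 2 completes the proof. ∎

**Proof of Theorem 3(b).** Let all $n$ losses equal $F$. Algorithm 2 probes along fresh directions, with one exception: the gradients of round $t$ are probed along test vectors of earlier rounds. If those probes are exact, the algorithm depends on them only through $\langle g_{t,i},\bar y_s\rangle$ for $s<t$. We perturb the gradients so that these numbers are known.

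Let $(e_s)$ be the Gram–Schmidt basis of $\bar y_1,\dots,\bar y_{t-1}$, and let $c_s=\langle\nabla F(x_t),e_s\rangle$. Round $c_s$ to the nearest point $c'_s$ of a grid of width $h=\eta/(2\sqrt T)$. The grid has an independent uniform shift for each pair $(t,s)$. Set

$$g_{t,i}=\nabla F(x_t)+\sum_s(c'_s-c_s)e_s .$$

The perturbation has norm at most $\eta/4$, so $\|g_{t,i}\|\le1$. Together with the pad, the gradient error remains below $\eta$ under (3). Apply the argument of part (a) and the general form in Appendix C, with the shifts as auxiliary coins. Algorithm 2 succeeds on these vectors with probability at least $\pi-n\delta-2\beta$.

It remains to implement its probes. Let $Q_0$ and $\tau_0$ be their number and required accuracy. Estimate each $c_s$ by $\hat c_s$, the average of $J'$ products of a probe of $F$ along a fresh $u$ with $\langle e_s,u\rangle$. Then

$$\mathbb E|\hat c_s-c_s|\le\kappa:=\sqrt{2/J'}+\tau.$$

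Draw the shift afterwards. Rounding $\hat c_s$ gives $c'_s$ except with probability $\kappa/h$. When all roundings are correct, $\langle g_{t,i},\bar y_s\rangle$ is known exactly.

To probe $g_{t,i}$ along a fresh $u$, add $\sum_s(c'_s-\hat c_s)\langle e_s,u\rangle$ to the probe of $F$. The expected error is at most $(T+1)\kappa$. So the probability that some rounding is wrong, or that some error exceeds $\tau_0$, is at most

$$KT^2\kappa/h+Q_0(T+1)\kappa/\tau_0 .$$

This is at most $\beta$ for polynomially large $J'$ and $1/\tau$. Outside this event, the run coincides with a run of Algorithm 2 with $\tau_0$-accurate probes. ∎

**Proof of Theorem 3(c).** The aggregator runs the zeroth-order solver internally. It releases the named points one per round and stores the answers $v_i$. It then draws $u$ and answers each probe by

$$\frac1n\sum_i\mathrm{clip}_C(\langle v_i,u\rangle)+\mathcal N(0,s^2),\qquad s=\frac{4C\sqrt{2Q\log(e+\varepsilon/\delta)}}{n\varepsilon}.$$

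Its last output is the solver's answer. Privacy follows from Lemma 2.2.

Let $h=\sqrt{2\log(6nQ/\beta)}$ and $C=2h$. The $v_i$ have norm at most $2$ and are fixed before $u$ is drawn. By Gaussian tails, except with probability $\beta$, no clipping occurs and every probe has error at most $h(\eta+s)$. This is at most $\tau$ for $\eta=\tau/(2h)$ and the stated $n$. ∎

**Proof of Proposition 5.2.** For (i), use the stability-based mechanism [28, Section 3]. It releases the most frequent input if its noisy count is well above $n/2$, and releases zero otherwise. For $n$ large in terms of $\varepsilon$ and $\delta$, it returns a common input exactly with probability at least $3/4$. Let all losses be $\langle\theta,\cdot\rangle$ with $\theta$ uniform on the sphere. A simulator must output $\theta$ with probability at least $1/2$. Lemma A.3 then gives $Q+1\ge d/2$.

For (ii), fix a smooth $\frac14$-Lipschitz function $\psi$ that is constant near $0$, vanishes on $[1/2,\infty)$, and has $\psi'(1/4)\ne0$. For unit vectors $\theta$ and $b\in\{0,1\}$, let

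$$F_{\theta,b}(x)=\tfrac14\langle\theta,x\rangle+b\,\psi(\|x-\theta\|).$$

The class consists of all $F_{\theta,b}\circ P$. If $b=0$, accept only $x=0$. If $b=1$, accept every $x$ with $\langle\nabla F(0),x\rangle\ne0$. This task is invariant.

The gradients at $0$ and at $3\nabla F(0)$ determine $b$, even with small constant errors. Flip $b$ with probability $0.05$. Output zero if the result is $0$, and an independent Gaussian vector otherwise. This output is $(3,0)$-DP and is accepted with probability $0.95$.

For the lower bound, take $\theta$ and $b$ uniform. The runs for $b=0$ and $b=1$ coincide until some probe is made within distance $1/2$ of $\theta$. When $b=0$, probes are linear measurements of $\theta$. Apply Lemma A.3 to the $Q$ points and the $Q$ directions. By Markov's inequality, some point comes that close with probability at most $8Q/(3d)$. The success probability is therefore at most $1/2+4Q/(3d)$. ∎
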